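\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ginc}{\gamma_{inc}}
\newcommand{\gpl}{\gamma_{inc,+}}
\newcommand{\tx}{\tilde{x}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{An elementary proof of the exact weak threshold\\ for block-sparse positive vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider random under-determined linear systems whose solutions are block-sparse and positive. Stojnic \cite{S13} determined exactly how many equations a sign-constrained $\ell_2/\ell_1$-optimization needs in order to recover such a solution. The known routes to this threshold rest on Gordon's Gaussian comparison theorem or on conic integral geometry. We give a short proof that uses neither. Its main step is that adding a random line to a convex cone $D$ multiplies $E\exp(-\lambda\dist(h,D)^2/2)$, for Gaussian $h$, by at most $\sqrt{1+\lambda}$ on average. This follows by bounding a function of one variable by its total variation. A separating hyperplane and Chernoff's bound for independent sums then give both sides of the threshold, with exponentially small error probabilities. The proof also shows how the threshold moves when the nonzero blocks contain zero entries.
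\end{abstract}

\noindent{\bf Index Terms: Compressed sensing; block-sparse positive vectors; $\ell_2/\ell_1$ optimization; weak threshold; random subspaces.}

\section{Introduction}

Let $A$ be a real $M\times N$ matrix with $M\le N$, let $\tx\in\R^N$ be sparse, and put $y=A\tx$. The basic problem of compressed sensing is to find $\tx$ among the solutions of
\begin{equation}
Ax=y. \label{eq:system}
\end{equation}
We work in the linear regime, where $M$ and the sparsity are proportional to $N$. For random $A$, the solution of (\ref{eq:system}) with the smallest $\ell_1$ norm is typically $\tx$ if the sparsity is a small enough fraction of $N$ \cite{CRT,Don06}. The critical fraction was found through polytope geometry in \cite{DonPol,DT}, and later through Gaussian processes in \cite{S09,Strap}.

Thresholds of this kind reduce to deciding whether a random subspace meets a convex cone. There are two standard ways to decide this. The first, introduced to the subject in \cite{RV} and developed in \cite{S09,CRPW,Strap,HR}, uses Gordon's escape through a mesh theorem \cite{Gordon}. It depends on a min-max comparison inequality for Gaussian processes and on concentration of Lipschitz functions. The second \cite{ALMT,MT} uses the conic kinematic formula, the conic Steiner formula, and concentration of intrinsic volumes.

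Our purpose is to prove the main theorem of \cite{S13}, the exact threshold for block-sparse positive vectors, without any of these tools. A one-variable calculation, Lemma \ref{lem:line} below, takes their place. From convexity we quote only two textbook facts: disjoint nonempty convex sets in $\R^N$ can be weakly separated by a hyperplane, and the squared distance to a convex set has the usual continuous gradient.

Section \ref{sec:model} describes the problem and the earlier work on it. Section \ref{sec:analysis} contains the proof, which ends in Theorem \ref{thm:main}. Section \ref{sec:conc} has some closing comments.

\section{Block-sparse positive vectors}
\label{sec:model}

Fix a block length $d\ge1$ and let $N=dn$, $M=dm$. We cut a vector $x\in\R^N$ into consecutive blocks $X_1,\dots,X_n\in\R^d$, and use capital letters in the same way for the blocks of other vectors. The norm $\|\cdot\|$ is Euclidean, and $t_+=\max(t,0)$.

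The unknown $\tx$ has nonnegative entries and $k$ nonzero blocks. Their location is a fixed set $S\subset\{1,\dots,n\}$, and their directions are fixed unit vectors $U_i=\tilde X_i/\|\tilde X_i\|$, $i\in S$. Let $r$ be the total number of zero entries inside the nonzero blocks. We call $\tx$ \emph{positive} if $r=0$, but the analysis allows every $r$. The recovery algorithm is
\begin{equation}
\min\ f(x)=\sum_{i=1}^n\|X_i\|\qquad\text{subject to}\qquad Ax=y,\quad x\ge0. \label{eq:alg}
\end{equation}
The null-space $\ker A$ is uniformly distributed among the subspaces of dimension $N-M$, as it is when $A$ has i.i.d.\ standard normal entries. The ratios $\alpha=m/n\in(0,1]$ and $\beta=k/n\in(0,1)$ are constant. An event has \emph{overwhelming probability} if it fails with probability at most $c_1e^{-c_2n}$, where $c_1,c_2>0$ depend neither on $n$ nor on $\tx$. The \emph{weak threshold} is the curve in the $(\alpha,\beta)$ plane that separates overwhelming probability of recovery from overwhelming probability of failure.

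Without the sign constraint, (\ref{eq:alg}) was studied in \cite{SPH}. Its weak threshold was determined in \cite{Sblock,Supper}, and large deviation estimates, again based on Gordon's inequalities, appear in \cite{S16}. The threshold with the sign constraint is Theorem 5 of \cite{S13}. There the success part comes from Gordon's theorem, Lagrange duality and the asymptotics of order statistics, and the failure part is referred to companion papers. The shortest alternative known to us is to apply the general phase transition theorem of \cite{ALMT}, or its Gaussian process counterpart \cite{Strap,HR}, and then estimate a statistical dimension from both sides. That leaves the main difficulty inside the quoted theorem.

We keep three ideas from this literature. They are the null-space condition \cite{RV,CRPW,S13}, the use of the polar cone to prove failure (see \cite[Remark 2.9]{ALMT} and \cite{Strap}), and the description of the threshold by a minimization over one shrinkage parameter \cite{S09,Sblock,ALMT}. Our contribution is the direct proof of the escape estimate, and an arrangement of the rest in which only sums of independent variables need to concentrate.

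\section{Performance analysis of (\ref{eq:alg})}
\label{sec:analysis}

We first express both success and failure as the statement that a subspace misses a cone. Set
\[
T=\{w\in\R^N:\ w_j\ge0\text{ whenever }\tx_j=0\},\qquad
q(w)=\sum_{i\in S}U_i^TW_i+\sum_{i\notin S}\|W_i\|,
\]
and define the closed convex cones
\[
C=\{w\in T:\ q(w)\le0\},\qquad C^\circ=\{v\in\R^N:\ v^Tw\le0\text{ for all }w\in C\}.
\]
They depend on $\tx$ only through the location and directions of its nonzero blocks.

\begin{theorem}[Null-space characterization]\label{thm:null}
If $\ker A\cap C=\{0\}$, then $\tx$ is the unique solution of (\ref{eq:alg}). If $(\ker A)^\perp\cap C^\circ=\{0\}$, then $\tx$ is not a solution of (\ref{eq:alg}).
\end{theorem}

\begin{proof}
Any other feasible point is $\tx+w$ with $0\ne w\in T\cap\ker A$. The first hypothesis gives $q(w)>0$, and the Cauchy--Schwarz inequality gives $f(\tx+w)\ge f(\tx)+q(w)>f(\tx)$.

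For the second claim, suppose that $\tx$ is a solution. If $w\in T$ and $t>0$ is small, then $\tx+tw\ge0$ and $f(\tx+tw)=f(\tx)+tq(w)+o(t)$. Hence $\ker A$ is disjoint from the convex set $C'=\{w\in T:q(w)<0\}$, which contains $-\tx$. Separation gives $v\ne0$ with $v^Tw\le v^Tw'$ for all $w\in C'$ and $w'\in\ker A$. A linear form that is bounded below on a subspace vanishes there, so $v\perp\ker A$ and $v^Tw\le0$ on $C'$. If $w\in C$, then $w-t\tx\in C'$ for every $t>0$. Letting $t\to0$ shows that $v\in C^\circ$, contrary to the second hypothesis.
\end{proof}

We now need a condition under which a random subspace misses a cone. Throughout, $h$ is a standard normal vector in $\R^N$. For $\lambda>0$ and a convex cone $D\ni0$, not necessarily closed, put
\[
\Phi(D)=E_h\,e^{-\lambda\dist(h,D)^2/2}.
\]
For a subspace of codimension $j$ this equals $(1+\lambda)^{-j/2}$, so each added dimension multiplies it by $\sqrt{1+\lambda}$. The next lemma says that no cone gains more on average.

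Up to normalization, $\Phi$ is the conic Wills functional of \cite[Remark 4.7]{MT}, and the lemma could be deduced from the Steiner and kinematic formulas. We have not seen the direct proof elsewhere. Bounding a maximum by a total variation is the simplest form of Rice's method \cite{AW}; for a different use of that method in compressed sensing, see \cite{ADM}.

\begin{lemma}[Adding a random line]\label{lem:line}
If $a$ is a standard normal vector in $\R^N$, then
\[
E_a\,\Phi(D+\R a)\le\sqrt{1+\lambda}\;\Phi(D).
\]
\end{lemma}

\begin{proof}
Write $\rho(x)=\dist(x,D)$. The function $\rho^2/2$ is continuously differentiable, and its gradient $p(x)$ is $x$ minus the nearest point of the closure of $D$ \cite[Theorem 2.26]{RW}. Since $\rho^2$ is homogeneous of degree two,
\begin{equation}
\|p(x)\|=\rho(x),\qquad x^Tp(x)=\rho(x)^2,\qquad p(cx)=c\,p(x)\quad(c>0). \label{eq:euler}
\end{equation}
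Take $a$ independent of $h$ and let $u(t)=e^{-\lambda\rho(h+ta)^2/2}$. Since $\dist(h,D+\R a)=\inf_t\rho(h+ta)$, the quantity to be bounded is $E\sup_tu(t)$.

For $|t_0|\le t_1$ we have $2u(t_0)\le u(-t_1)+u(t_1)+\int_{-t_1}^{t_1}|u'|$. Also $u\le1$ and $\rho(h\pm t_1a)\ge t_1\rho(\pm a)-\|h\|$, so $u(\pm t_1)\to0$ as $t_1\to\infty$ unless $\rho(\pm a)=0$. Both $\rho(a)$ and $\rho(-a)$ have the law of $R=\rho(h)$. Therefore
\begin{equation}
E\sup_tu(t)\le P(R=0)+\frac12\int_\R E|u'(t)|\,dt. \label{eq:tv}
\end{equation}

Fix $t$ and put $c=\sqrt{1+t^2}$. The vectors $b=(h+ta)/c$ and $b'=(a-th)/c$ are independent and standard normal, and $ca=tb+b'$. By (\ref{eq:euler}),
\[
u'(t)=-\lambda\,a^Tp(cb)\,u(t)=-\lambda\big(t\rho(b)^2+p(b)^Tb'\big)\,e^{-\lambda(1+t^2)\rho(b)^2/2}.
\]
Given $b$, the term $p(b)^Tb'$ is centered normal with variance $\rho(b)^2$. So, with $\xi$ a standard normal variable independent of $R$,
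\[
E|u'(t)|=\lambda\,E\Big[e^{-\lambda R^2/2}\;R\,|tR+\xi|\,e^{-\lambda(tR)^2/2}\Big].
\]
Integrate over $t$ inside the expectation, and substitute $s=tR$ when $R>0$. The result factors:
\[
\int_\R E|u'(t)|\,dt=E\big[e^{-\lambda R^2/2};\,R>0\big]\cdot\lambda\int_\R E|s+\xi|\,e^{-\lambda s^2/2}\,ds .
\]
The last integral is $\sqrt{2\pi/\lambda}$ times the mean absolute value of a centered normal variable of variance $1+1/\lambda$. It therefore equals $2\sqrt{1+\lambda}/\lambda$, and (\ref{eq:tv}) becomes
\[
E\sup_tu(t)\le P(R=0)+\sqrt{1+\lambda}\;E\big[e^{-\lambda R^2/2};\,R>0\big]\le\sqrt{1+\lambda}\;\Phi(D).\qedhere
\]
\end{proof}

Iterating the lemma gives our replacement for Gordon's theorem.

\begin{theorem}[Escape from a cone]\label{thm:escape}
Let $D\subset\R^N$ be a closed convex cone and $L$ a uniformly distributed subspace of dimension $\ell$. For every $\lambda>0$,
\begin{equation}
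P(L\cap D\ne\{0\})\le2\ell\,(1+\lambda)^{\ell/2}\,\Phi(D). \label{eq:escape}
\end{equation}
In particular, if $\epsilon>0$ is fixed and $\dist(h,D)^2\ge\ell+\epsilon n$ with overwhelming probability, then $L\cap D=\{0\}$ with overwhelming probability.
\end{theorem}

\begin{proof}
Realize $L$ as the span of independent standard normal vectors $a_1,\dots,a_\ell$, and let $L_j$ be the span of all but $a_j$. Suppose that a nonzero combination of these vectors lies in $D$. Dividing by the absolute value of a nonzero coefficient shows that $a_j$ or $-a_j$ lies in $D+L_j$ for some $j$. Since $a_j$ is independent of $L_j$, each of these $2\ell$ events has probability at most $E\,\Phi(D+L_j)$. By $\ell-1$ applications of Lemma \ref{lem:line}, this is at most $(1+\lambda)^{(\ell-1)/2}\Phi(D)$, which proves (\ref{eq:escape}).

Under the last hypothesis, $\Phi(D)\le e^{-\lambda(\ell+\epsilon n)/2}+c_1e^{-c_2n}$. Take $\lambda=c_2/d$, and use $1+\lambda\le e^\lambda$ and $\ell\le dn$. The right side of (\ref{eq:escape}) is then at most $2dn\,(e^{-\lambda\epsilon n/2}+c_1e^{-c_2n/2})$.
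\end{proof}

\subsection{The distances from $h$ to $C$ and $C^\circ$}

It remains to bound two distances from below. Let $\chi=\big(\sum_{j=1}^d(h_j)_+^2\big)^{1/2}$, and for $\tau\ge0$ put
\begin{equation}
\psi(\tau)=\beta(d+\tau^2)+(1-\beta)E(\chi-\tau)_+^2,\quad\text{so that}\quad
\tfrac12\psi'(\tau)=\beta\tau-(1-\beta)E(\chi-\tau)_+ . \label{eq:psi}
\end{equation}
The derivative is continuous, strictly increasing, negative at $0$, and tends to infinity. It has a unique zero $\hat\tau>0$, at which $\psi$ is minimal. Set $\Delta=n\psi(\hat\tau)-r/2$.

\begin{lemma}\label{lem:dist}
For every fixed $\epsilon>0$, with overwhelming probability,
\[
\dist(h,C)^2\ge N-\Delta-\epsilon n\qquad\text{and}\qquad\dist(h,C^\circ)^2\ge\Delta-\epsilon n.
\]
\end{lemma}

\begin{proof}
Both bounds come from one vector. Let $g_j=(h_j)_+$ if $\tx_j=0$, and $g_j=h_j$ otherwise. Fix $\tau>0$ and shrink the blocks of $g$ to obtain $z\in T$:
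\[
Z_i=G_i-\tau U_i\quad(i\in S),\qquad Z_i=(\|G_i\|-\tau)_+\frac{G_i}{\|G_i\|}\quad(i\notin S),
\]
where the second expression is $0$ if $G_i=0$. Then
\begin{equation}
(h-z)^Tw\le\tau q(w)\quad\text{for all }w\in T,\qquad\text{with equality for }w=z. \label{eq:sub}
\end{equation}
To see this, write $h-z=(h-g)+(g-z)$. The vector $h-g$ is nonpositive and is supported on coordinates where $\tx_j=z_j=0$. For $i\in S$, the block $G_i-Z_i$ equals $\tau U_i$. For $i\notin S$, it has norm at most $\tau$, and it equals $\tau Z_i/\|Z_i\|$ if $Z_i\ne0$.

For $w\in C$, (\ref{eq:sub}) gives $h^Tw\le z^Tw$, so
\begin{equation}
\|h-w\|^2\ge\|h\|^2-2z^Tw+\|w\|^2\ge\|h\|^2-\|z\|^2. \label{eq:d1}
\end{equation}
If $q(z)\le0$, then $z\in C$, and every $v\in C^\circ$ satisfies
\begin{equation}
\|h-v\|^2\ge2z^T(h-v)-\|z\|^2\ge2z^Th-\|z\|^2=\|z\|^2+2\tau q(z). \label{eq:d2}
\end{equation}

We next compute means. For $i\notin S$, $\|G_i\|$ has the law of $\chi$. For $i\in S$, $U_i^TG_i=U_i^TH_i$ has mean zero, and $E\|G_i\|^2$ is $d$ minus half the number of zero entries of $U_i$. Hence
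\[
E\|h\|^2=N,\qquad E\|z\|^2=n\psi(\tau)-r/2,\qquad Eq(z)=-n\psi'(\tau)/2 .
\]
Each of $\|h\|^2$, $\|z\|^2$ and $q(z)$ is a sum of $n$ independent terms, the $i$-th bounded in absolute value by $(1+\tau+\|H_i\|)^2$. For the centered terms $Y_i$, the moment $Ee^{|Y_i|/8}$ is therefore bounded in terms of $d$ and $\tau$. Taylor's formula gives $Ee^{sY_i}\le e^{Bs^2}$ for $|s|\le1/16$, with $B=B(d,\tau)$. By Markov's inequality, $P(|\sum_iY_i|>\eta n)\le2e^{-n(s\eta-Bs^2)}$ for $0<s\le1/16$. Taking $s$ small shows that, for any fixed $\eta>0$, all three sums lie within $\eta n$ of their means with overwhelming probability.

The first bound now follows from (\ref{eq:d1}) with $\tau=\hat\tau$. For the second, fix $\tau>\hat\tau$ so close to $\hat\tau$ that $\psi(\tau)-\tau\psi'(\tau)>\psi(\hat\tau)-\epsilon/2$. Since $\psi'(\tau)>0$, we have $q(z)\le0$ with overwhelming probability. Thus (\ref{eq:d2}) applies, and its right side has mean greater than $\Delta-\epsilon n/2$.
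\end{proof}

\subsection{Explicit characterization of the threshold}

We now write $\psi(\hat\tau)$ in the form used in \cite{S13}. Let $\ginc(x,s)=\Gamma(s)^{-1}\int_0^xt^{s-1}e^{-t}dt$, with $\ginc(\cdot,0)=1$, and define
\begin{gather}
\gpl(x,d)=\sum_{j=0}^d\frac{\binom dj}{2^d}\,\ginc\Big(x,\frac j2\Big),\qquad
\tau(\theta)=\sqrt{2\gpl^{-1}\Big(\frac{1-\theta}{1-\beta},d\Big)}, \label{eq:tau}\\
\mu_\nu(\theta)=(1-\beta)\sum_{j=1}^d\frac{\binom dj}{2^d}\,
\frac{2^{\nu/2}\,\Gamma(\frac{j+\nu}2)}{\Gamma(\frac j2)}
\Big(1-\ginc\Big(\frac{\tau(\theta)^2}2,\frac{j+\nu}2\Big)\Big),\qquad\nu=1,2. \label{eq:mu}
\end{gather}
The map $\theta\mapsto\tau(\theta)$ is a bijection from $(\beta,\,1-(1-\beta)2^{-d}]$ onto $[0,\infty)$.

Given that exactly $j$ of $h_1,\dots,h_d$ are positive, $\chi^2$ is chi-square with $j$ degrees of freedom. So $P(\chi\le\tau)=\gpl(\tau^2/2,d)$. For $\tau=\tau(\theta)$, integration against the chi-square densities gives
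\[
\theta=\beta+(1-\beta)P(\chi>\tau),\qquad\mu_\nu(\theta)=(1-\beta)E[\chi^\nu;\,\chi>\tau].
\]
Substituting in (\ref{eq:psi}), we obtain
\begin{equation}
\psi(\tau)=\beta d+\mu_2(\theta)-2\tau\mu_1(\theta)+\tau^2\theta,\qquad
\tfrac12\psi'(\tau)=\tau\theta-\mu_1(\theta). \label{eq:translate}
\end{equation}
All the ingredients of the main theorem are now in place.

\begin{theorem}[Exact weak threshold; parts 1 and 2 are Theorem 5 of \cite{S13}]\label{thm:main}
Let $A$ be a $dm\times dn$ matrix whose null-space is uniformly distributed in the Grassmannian. Let $\tx$ be a positive $k$-block-sparse vector with block length $d$, and with arbitrary fixed location and directions of its nonzero blocks. Let $\alpha=m/n$ and $\beta=k/n$ be constant. The equation
\begin{equation}
\mu_1(\theta)/\theta=\tau(\theta) \label{eq:theta}
\end{equation}
has a unique solution $\hat\theta\in[\beta,1]$. Put
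\[
\Psi=\mu_2(\hat\theta)+\beta d-\frac{\mu_1(\hat\theta)^2}{\hat\theta}.
\]
\begin{enumerate}
\item If $\alpha d>\Psi$, then with overwhelming probability $\tx$ is the unique solution of (\ref{eq:alg}).
\item If $\alpha d<\Psi$, then with overwhelming probability $\tx$ is not a solution of (\ref{eq:alg}).
\end{enumerate}
More generally, let the nonzero blocks of $\tx\ge0$ contain $r$ zero entries, and fix $\epsilon>0$. Then the first conclusion holds if $\alpha d\ge\Psi-\frac r{2n}+\epsilon$, and the second holds if $\alpha d\le\Psi-\frac r{2n}-\epsilon$.
\end{theorem}

\begin{proof}
By (\ref{eq:translate}), equation (\ref{eq:theta}) says that $\tau(\theta)=\hat\tau$, so it has exactly one solution. (Extending $\gpl^{-1}$ by $0$ below $2^{-d}$ and by $\infty$ at $1$ creates no others, since $\mu_1>0$ when $\tau=0$ and $\mu_1=0$ when $\tau=\infty$.) Inserting $\hat\tau=\mu_1(\hat\theta)/\hat\theta$ in (\ref{eq:translate}) gives $\Psi=\psi(\hat\tau)$. Thus $\Delta=n\Psi-r/2$.

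It suffices to prove the general statement. We use Lemma \ref{lem:dist} with $\epsilon/2$.

If $M\ge\Delta+\epsilon n$, then $\dist(h,C)^2\ge(N-M)+\epsilon n/2$ with overwhelming probability. By Theorem \ref{thm:escape}, $\ker A\cap C=\{0\}$ with overwhelming probability.

If $M\le\Delta-\epsilon n$, then $\dist(h,C^\circ)^2\ge M+\epsilon n/2$ with overwhelming probability. The subspace $(\ker A)^\perp$ is uniformly distributed and has dimension $M$. By Theorem \ref{thm:escape}, $(\ker A)^\perp\cap C^\circ=\{0\}$ with overwhelming probability.

In both cases Theorem \ref{thm:null} finishes the proof.
\end{proof}

\noindent\textbf{Remark 1.} The cone $C$ does not depend on the lengths of the nonzero blocks. Each conclusion therefore holds simultaneously for all vectors with the given location and directions. Part 2 in \cite{S13} asserts failure for at least one of them.

\medskip
\noindent\textbf{Remark 2.} Part 1 holds for every $r$. In part 2, ``positive'' cannot be weakened to ``nonnegative''. For instance, if $d\ge2$ and every $U_i$ is a coordinate vector, the last statement of the theorem puts the threshold at $\Psi-\beta(d-1)/2$. The null-space condition in \cite{S13} restricts signs only on the zero blocks, which corresponds to $r=0$.

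\subsection{The limit $d\to\infty$}

The formula $\Psi=\min_{\tau\ge0}\psi(\tau)$ also gives the large-block curve of \cite[Corollary 1]{S13}.

\begin{corollary}
For fixed $\beta$, the critical ratio $\Psi/d$ tends to $\beta(3-\beta)/2$ as $d\to\infty$.
\end{corollary}

\begin{proof}
For $a,b,s\ge0$ we have $|(a-s)_+^2-(b-s)_+^2|\le|a^2-b^2|$. So, uniformly in $s\ge0$, the value $\psi(s\sqrt d)/d$ differs from $\beta(1+s^2)+(1-\beta)(2^{-1/2}-s)_+^2$ by at most $E|\chi^2/d-1/2|$. This tends to zero by the law of large numbers. The limiting function is smallest at $s=(1-\beta)/\sqrt2$, where it equals $\beta(3-\beta)/2$.
\end{proof}

\section{Conclusion}
\label{sec:conc}

We obtained both sides of the weak threshold for block-sparse positive vectors from one escape estimate, applied to the null-space of $A$ and to its orthogonal complement. The estimate is proved by building the subspace one line at a time. The cost of each line is a one-dimensional Gaussian integral, and it is exact for proper subspaces, so no constant is lost.

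The block structure matters only in the description of $C$ and in the choice of the vector $z$. Lemma \ref{lem:line} and Theorem \ref{thm:escape} hold for all convex cones, so they can be used in other recovery problems whenever the two distances in Lemma \ref{lem:dist} can be estimated. The argument relies on rotation invariance and makes no claim about other matrix ensembles.

\begin{thebibliography}{99}\small

\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference}, 3, 2014. arXiv:1303.6672.

\bibitem{ADM} J.-M. Aza\"is, Y. De Castro, and S. Mourareau. A Rice method proof of the null-space property over the Grassmannian. arXiv:1405.6417.

\bibitem{AW} J.-M. Aza\"is and M. Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.

\bibitem{CRT} E. Cand\`es, J. Romberg, and T. Tao. Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. \emph{IEEE Trans. Inform. Theory}, 52, 2006.

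\bibitem{CRPW} V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.}, 12, 2012.

\bibitem{Don06} D. L. Donoho. Compressed sensing. \emph{IEEE Trans. Inform. Theory}, 52, 2006.

\bibitem{DonPol} D. L. Donoho. High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension. \emph{Discrete Comput. Geom.}, 35, 2006.

\bibitem{DT} D. L. Donoho and J. Tanner. Neighborliness of randomly projected simplices in high dimensions. \emph{Proc. Natl. Acad. Sci. USA}, 102, 2005.

\bibitem{Gordon} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317. Springer, 1988.

\bibitem{HR} Q. Han and H. Ren. Gaussian random projections of convex cones: approximate kinematic formulae and applications. arXiv:2212.05545.

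\bibitem{MT} M. B. McCoy and J. A. Tropp. From Steiner formulas for cones to concentration of intrinsic volumes. \emph{Discrete Comput. Geom.}, 51, 2014. arXiv:1308.5265.

\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem{RV} M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.}, 61, 2008.

\bibitem{S09} M. Stojnic. Various thresholds for $\ell_1$-optimization in compressed sensing. arXiv:0907.3666.

\bibitem{Sblock} M. Stojnic. Block-length dependent thresholds in block-sparse compressed sensing. arXiv:0907.3679.

\bibitem{Supper} M. Stojnic. Optimality of $\ell_2/\ell_1$-optimization block-length dependent thresholds. arXiv:1304.0001.

\bibitem{Strap} M. Stojnic. Meshes that trap random subspaces. arXiv:1304.0003.

\bibitem{S13} M. Stojnic. Compressed sensing of block-sparse positive vectors. arXiv:1306.3977.

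\bibitem{S16} M. Stojnic. Random linear under-determined systems with block-sparse solutions -- asymptotics, large deviations, and finite dimensions. arXiv:1612.06516.

\bibitem{SPH} M. Stojnic, F. Parvaresh, and B. Hassibi. On the reconstruction of block-sparse signals with an optimal number of measurements. arXiv:0804.0041.

\end{thebibliography}

\end{document}
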